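\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Cc}{\mathcal{C}}

\begin{document}

\title{A Short Proof that Secure Distributed Matrix Multiplication Saves Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a user who outsources the product of two $n\times n$ matrices over
$\F_q$ to honest but curious servers. The servers work in parallel, their number
may grow with $n$, and at most a constant number $T$ of them collude. Suppose
that they multiply $m\times m$ matrices in $\Oh(m^\omega)$ field operations,
where $2\le\omega\le3$, and that a field operation or the transmission of a
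symbol takes time $\Oh(\Zc_q)$. D'Oliveira, El~Rouayheb, Heinlein, and Karpuk
used GASP polynomial codes to show that, over a large enough field, the product
can be obtained securely in total time $\Oh(n^{4-\frac{6}{\omega+1}}\Zc_q)$.

\noindent We prove this bound, and the trade-off behind it, by writing each
matrix as a sum of $T+1$ random matrices. The proof uses no polynomials, field
extensions, or precomputation, and it holds over every finite field. It needs
more servers by a factor of at most $(T+1)^2$. With a finer partition, and hence
still more servers, the same scheme takes time
$\Oh(n^{3-\frac{2}{\omega}}\Zc_q)$.

\noindent We also give a short self-contained proof of the original statement
for GASP codes themselves, with public constants precomputed as in that work.
\end{abstract}

\section{Introduction}

In secure distributed matrix multiplication (SDMM) \cite{chang}, a user holding
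matrices $A$ and $B$ asks $N$ servers for help in computing $AB$. The servers
follow the protocol, but no $T$ of them should be able to learn anything about
the inputs by pooling what they receive. Since the user could keep both inputs
secret by multiplying them at home, such a scheme is worthwhile only if it is
faster, with coding and communication taken into account.

D'Oliveira, El Rouayheb, Heinlein, and Karpuk \cite{notes} proved that it can be
faster. They take $n\times n$ matrices, constant $T$, and servers that run a
matrix multiplication algorithm with exponent $\omega$. Each input is cut into
$K=n^\varepsilon$ blocks, where $0\le\varepsilon\le1$, and encoded with a gap
additive secure polynomial (GASP) code on $\Oh(K^2)$ servers. Their main result
\cite[Theorem~3 and Corollary~2]{notes} bounds the total time by
\begin{equation}\label{eq:old}
\Oh\big(n^{\max\{\omega-\varepsilon(\omega-1),\,2+2\varepsilon\}}\Zc_q\big),
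\end{equation}
which is $\Oh(n^{4-\frac{6}{\omega+1}}\Zc_q)$ for the best $\varepsilon$. Here
$\Zc_q$ is the cost of a field operation. The field has to grow with $n$, and
they show that $\Zc_q$ can be kept polylogarithmic in $n$.

That proof depends on the theory of GASP codes \cite{gasp,tables}. Evaluation
points come from the Schwartz--Zippel lemma, applied to $2\binom NT+1$
generalized Vandermonde determinants. The resulting field size is then estimated
with Stirling's formula.

We show that none of this is needed for the speedup. When $T$ is constant,
security and parallelism can be arranged separately. Additive secret sharing
turns one secret product into $(T+1)^2$ products of random matrices, and each of
these is distributed by ordinary block multiplication.

\subsection{Related Work}

The ingredients we use are known. Additive secret sharing is folklore, and for
$T=1$ the expansion of $AB$ into four products of random matrices is the
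self-corrector of Blum, Luby, and Rubinfeld \cite{blr}.

The closest SDMM scheme is the Cartesian construction of D'Oliveira, Gaggero,
Jaramillo Gil, L\'opez, Mart\'inez-Reyes, and Vaghasiya \cite{function}, which
has precursors in \cite{chang,bivariate}. It encodes the blocks of each input
using a maximum distance separable (MDS) code and multiplies all pairs of
encodings on $(K+T)^2$ servers. For $K=1$ the code can be a single parity check,
which gives essentially the expansion used here. That work studies server counts
and field sizes. It shows that, for $T\ge2$, a linear scheme with only $T$
block-sized masks per input requires $q>K$. Our scheme escapes this restriction
by using $TK$ such masks.

Hofmeister, Bitar, and Wachter-Zeh \cite[Corollary~1]{catdog} give explicit
evaluation points, namely powers of a root of unity, for the two extreme members
of the GASP family. Either their points or the Cartesian construction could be
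used to shorten the proof in \cite{notes}. For $T\ge2$, both routes still need a
growing field and a Vandermonde or MDS argument. The time analysis of
\cite{notes} is extended to a constant fraction of colluding servers in
\cite{precomp}. We do not treat that regime.

\subsection{Main Contributions}

All results are for constant $T$, in the model of \cite{notes}, which is recalled
in Section~\ref{sec:notation}.
\begin{itemize}
\item In Section~\ref{sec:additive}, we achieve \eqref{eq:old} for every
$\varepsilon\in[0,1]$ and over every finite field, with $2+\varepsilon$ in place
of $2+2\varepsilon$. The user's only arithmetic is $\Oh(n^2)$ additions and
subtractions. The scheme has $(T+1)^2K^2$ servers, whereas GASP has between $K^2$
and $(K+T)^2$.

\item In Section~\ref{sec:param}, we deduce the exponent $4-\frac{6}{\omega+1}$.
A larger $K$ gives the exponent $3-\frac2\omega$, which is smaller whenever
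$\omega>2$.

\item In Section~\ref{sec:gasp}, which is independent of the additive scheme, we
prove \eqref{eq:old} for every member of the GASP family, with its own number of
servers and the field size estimate. One greedy choice of points replaces the
determinants, the Schwartz--Zippel lemma, and Stirling's formula.
\end{itemize}

\section{Notation}\label{sec:notation}

The inputs are $A,B\in\F_q^{n\times n}$, and $T\ge1$ is a constant. A scheme is
\emph{$T$-secure} if, for each set of at most $T$ servers, the joint distribution
of the messages they receive is the same for all $(A,B)$. These messages then
have zero mutual information with $(A,B)$, however the inputs are distributed.

Over a field with $q$ elements, an arithmetic operation or the drawing of a
uniform element takes time at most $\Zc_q$. Sending one symbol takes time at most
$\Cc_q=\Oh(\Zc_q)$. The servers multiply $m\times m$ matrices in $\Oh(m^\omega)$
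operations of the field in use, where $2\le\omega\le3$. The \emph{total time} is
the sum of the user's computing time, the time to send all messages one after
another, and the computing time of the slowest server. Implied constants may
depend on $T$ and on the multiplication algorithm.

Fix $\varepsilon\in[0,1]$ and put $K=\lceil n^\varepsilon\rceil$, so that
$n^\varepsilon\le K\le 2n^\varepsilon$ and $K\le n$. Padding with zeros at most
doubles $n$, so we assume that $K$ divides $n$. An $n\times n$ matrix then
consists of $K$ \emph{row blocks} of size $\frac nK\times n$, or of $K$
\emph{column blocks} of size $n\times\frac nK$.

As in \cite{notes}, each server will multiply a row block by a column block.
Cutting both into $K$ squares writes their product as a sum of $K$ products of
$\frac nK\times\frac nK$ matrices. Since $\omega\ge2$, the number of operations,
including the additions, is
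\begin{equation}\label{eq:server}
\Oh\big(K(n/K)^\omega\big)=\Oh\big(n^{\omega-\varepsilon(\omega-1)}\big).
\end{equation}

\section{Additive Splitting}\label{sec:additive}

\subsection{An Example}

Take $T=1$. For independent uniform matrices $R$ and $S$,
\[
AB=RS+R(B-S)+(A-R)S+(A-R)(B-S).
\]
In each of the four terms, the two factors are independent and uniform whatever
$A$ and $B$ are. We may therefore hand each term to its own group of $K^2$
servers, with one server for each block of the result.

The user uploads $8Kn^2$ symbols and downloads $4n^2$. With the standard
algorithm, each server performs $\Oh(n^3/K^2)$ operations. For $K$ of order
$n^{1/3}$, the total time is $\Oh(n^{7/3}\Zc_q)$.

\subsection{The Scheme}

For general $T$, the servers are labeled $(i,j,k,\ell)$, where $0\le i,j\le T$
and $1\le k,\ell\le K$.
\begin{enumerate}
\item \textbf{Split.} The user draws independent uniform matrices
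$X_1,\dots,X_T,Y_1,\dots,Y_T\in\F_q^{n\times n}$ and sets
\[
X_0=A-\sum_{i=1}^TX_i,\qquad Y_0=B-\sum_{j=1}^TY_j.
\]
\item \textbf{Multiply.} Server $(i,j,k,\ell)$ receives the $k$th row block of
$X_i$ and the $\ell$th column block of $Y_j$. It returns their product, which is
block $(k,\ell)$ of $X_iY_j$.
\item \textbf{Add.} The user outputs $\sum_{i,j=0}^TX_iY_j$.
\end{enumerate}

\begin{theorem}\label{thm:main}
For constant $T$, every finite field $\F_q$, and every $\varepsilon\in[0,1]$,
this scheme computes $AB$ on $(T+1)^2K^2$ servers and is $T$-secure. Its total
time is
\[
\Oh\big(n^{\max\{\omega-\varepsilon(\omega-1),\,2+\varepsilon\}}\Zc_q\big).
\]
In particular, it satisfies \eqref{eq:old}.
\end{theorem}

\begin{proof}
The output is $(\sum_iX_i)(\sum_jY_j)=AB$.

For security, fix $A$ and $B$. The tuple $(X_0,\dots,X_T)$ is uniform among the
tuples with sum $A$. Deleting any one entry maps these tuples bijectively onto
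all $T$-tuples of matrices, so any $T$ of the $X_i$ are jointly uniform. The same
holds, independently, for the $Y_j$. Among at most $T$ servers, some value
$i_0\in\{0,\dots,T\}$ does not occur as a first label, and some value $j_0$ does
not occur as a second label. What these servers receive is a fixed function of
$(X_i)_{i\ne i_0}$ and $(Y_j)_{j\ne j_0}$, so its distribution does not depend on
$(A,B)$.

For the time, Steps 1 and 3 take $\Oh(n^2)$ operations. Each of the $(T+1)^2K^2$
servers receives $2n^2/K$ symbols and returns $n^2/K^2$, which makes
$\Oh(Kn^2)=\Oh(n^{2+\varepsilon})$ symbols in all. The work of a server is
bounded by \eqref{eq:server}. Adding these costs gives the claim.
\end{proof}

Table~\ref{tab:costs} compares the individual costs with those of GASP codes.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Cost & Additive splitting & GASP\\
\midrule
User encoding & $\Oh(n^2)$ & $\Oh(n^{2+2\varepsilon})$\\
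User decoding & $\Oh(n^2)$ & $\Oh(n^{2+2\varepsilon})$\\
One server & $\Oh(n^{\omega-\varepsilon(\omega-1)})$
           & $\Oh(n^{\omega-\varepsilon(\omega-1)})$\\
\midrule
Upload & $\Oh(n^{2+\varepsilon})$ & $\Oh(n^{2+\varepsilon})$\\
Download & $\Oh(n^2)$ & $\Oh(n^2)$\\
\midrule
Servers & $(T+1)^2K^2$ & at most $(K+T)^2$\\
Field & any & grows with $K$\\
\bottomrule
\end{tabular}
\caption{Field operations, symbols sent, and resources for constant $T$. The GASP
bounds are due to \cite{notes} and are reproved in Section~\ref{sec:gasp}.}
\label{tab:costs}
\end{table}

\section{Choosing the Number of Blocks}\label{sec:param}

A larger $\varepsilon$ relieves the servers and lengthens the upload. The first
choice below is the one made in \cite{notes}. The second balances the two terms
in Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, the total time is
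\begin{enumerate}
\item $\Oh(n^{4-\frac{6}{\omega+1}}\Zc_q)$ when
$\varepsilon=\frac{\omega-2}{\omega+1}$;
\item $\Oh(n^{3-\frac{2}{\omega}}\Zc_q)$ when
$\varepsilon=\frac{\omega-2}{\omega}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case,
$\omega-\varepsilon(\omega-1)=2+2\varepsilon=4-\frac6{\omega+1}$. In the second,
$\omega-\varepsilon(\omega-1)=2+\varepsilon=3-\frac2\omega$.
\end{proof}

For $\omega>2$, the second exponent is smaller than the first by
$\frac{(\omega-1)(\omega-2)}{\omega(\omega+1)}$, and the first is smaller than
$\omega$ by $\frac{(\omega-1)(\omega-2)}{\omega+1}$. For example, $\omega=3$
gives exponent $5/2$ with $\Oh(n^{1/2})$ servers, or exponent $7/3$ with
$\Oh(n^{2/3})$ servers. The scheme never leaves the field of the inputs, so for
fixed $q$ the factor $\Zc_q$ is a constant.

\section{GASP Codes}\label{sec:gasp}

The speedup is now proved. In \cite{notes} it is stated for GASP codes, which use
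fewer servers than additive splitting when $K$ is large. This section proves that
form of the statement as well.

\subsection{The Codes and Their Evaluation Points}

We take only the definition from \cite{gasp,tables}. Fix a \emph{chain length}
$r$ with $1\le r\le\min\{K,T\}$. Let $E_1$ consist of the $T$ smallest integers
of the form $K^2+uK+v$ with $u\ge0$ and $0\le v<r$. Let
$E_2=\{K^2,\dots,K^2+T-1\}$. Both sets have $T$ elements and lie in
$[K^2,K^2+TK]$.

Let $A_0,\dots,A_{K-1}$ be the row blocks of $A$, and $B_0,\dots,B_{K-1}$ the
column blocks of $B$. The user draws independent uniform blocks $R_e$ and $S_e$
over an extension $\F_Q$ of $\F_q$ and forms
\begin{align*}
f(x)&=\sum_{k=0}^{K-1}A_kx^k+\sum_{e\in E_1}R_ex^e,\\
g(x)&=\sum_{\ell=0}^{K-1}B_\ell x^{K\ell}+\sum_{e\in E_2}S_ex^e.
\end{align*}
Let $J$ be the set of sums of an exponent of $f$ and an exponent of $g$. Put
$N=|J|$ and $W=\max J$, so that
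\begin{equation}\label{eq:NW}
N\le(K+T)^2,\qquad W\le2K^2+2TK.
\end{equation}
For $1\le i\le N$, server $i$ receives $f(a_i)$ and $g(a_i)$ at a public point
$a_i\in\F_Q$ and returns their product.

For a set $E$ of exponents, write $v_E(a)=(a^e)_{e\in E}$. We choose the points
greedily, as in Varshamov's construction of parity-check matrices
\cite{varshamov}.

\begin{lemma}\label{lem:points}
If $Q>3N^{T-1}W$, there are $a_1,\dots,a_N\in\F_Q$ such that
\begin{enumerate}
\item the matrix $V$ with rows $v_J(a_1),\dots,v_J(a_N)$ is invertible;
\item for $E\in\{E_1,E_2\}$, any at most $T$ of the vectors
$v_E(a_1),\dots,v_E(a_N)$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be $J$, $E_1$, or $E_2$. A proper subspace of $\F_Q^E$ satisfies a
nontrivial equation $\sum_ec_ey_e=0$. It therefore contains $v_E(a)$ for at most
$W$ values of $a$, since these are roots of the nonzero polynomial
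$\sum_ec_ex^e$.

Choose $a_1,\dots,a_N$ in turn. At step $i$, require $v_J(a_i)$ to lie outside
the span of its predecessors. For $E\in\{E_1,E_2\}$, require $v_E(a_i)$ to lie
outside the span of each set of at most $T-1$ of its predecessors, including the
empty set. There are at most $i^{T-1}$ such sets. So we must avoid at most
$1+2N^{T-1}$ subspaces, all of them proper. They exclude at most $3N^{T-1}W<Q$
values, and a choice remains.
\end{proof}

\subsection{The Total Time}

We keep the convention of \cite{notes} that the evaluation points, $V$, and
$V^{-1}$ are precomputed. They do not depend on the inputs. The powers of $a_i$
needed for encoding are entries of $V$.

\begin{theorem}\label{thm:gasp}
Let $T$ be constant, $\varepsilon\in[0,1]$, and $1\le r\le\min\{K,T\}$. Over an
extension $\F_Q$ of $\F_q$ with $Q=\Oh(qK^{2T})$, there are evaluation points for
which the GASP code computes $AB$ and is $T$-secure. With the precomputation
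above, its total time is
\[
\Oh\big(n^{\max\{\omega-\varepsilon(\omega-1),\,2+2\varepsilon\}}\Zc_Q\big),
\]
which is $\Oh(n^{4-\frac6{\omega+1}}\Zc_Q)$ for
$\varepsilon=\frac{\omega-2}{\omega+1}$. If $q$ is fixed and
$\Zc_Q=\Oh((\log Q)^\gamma)$ for a constant $\gamma\ge0$, then
$\Zc_Q=\Oh((\log n)^\gamma)$.
\end{theorem}

\begin{proof}
Take the smallest extension with $Q>3N^{T-1}W$, and the points of
Lemma~\ref{lem:points}. By \eqref{eq:NW}, $Q\le3qN^{T-1}W=\Oh(qK^{2T})$. For
fixed $q$ this gives $\log Q=\Oh(\log n)$, and hence the last assertion.

Applying $V^{-1}$ to the answers gives the coefficients of $fg$. The exponents
$k+K\ell$ are distinct and less than $K^2$, while every term involving some $R_e$
or $S_e$ has degree at least $K^2$. So the coefficient of $x^{k+K\ell}$ is
$A_kB_\ell$, which is a block of $AB$.

For a set $I$ of at most $T$ servers, part 2 of the lemma says that the linear
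map
\[
(R_e)_{e\in E_1}\longmapsto\Big(\sum_{e\in E_1}R_ea_i^e\Big)_{i\in I}
\]
is onto. Hence $(f(a_i))_{i\in I}$ is uniform for every $A$. Likewise, and
independently, $(g(a_i))_{i\in I}$ is uniform for every $B$.

Each of the $2N$ uploaded blocks is a linear combination of $K+T$ blocks with
$n^2/K$ entries. Each of the $K^2$ blocks of $AB$ is a linear combination of $N$
answers with $n^2/K^2$ entries. As $N=\Oh(K^2)$, the user performs
$\Oh(K^2n^2)=\Oh(n^{2+2\varepsilon})$ operations, uploads $\Oh(Kn^2)$ symbols,
and downloads $\Oh(n^2)$. Adding the servers' cost \eqref{eq:server} gives the
total time. The exponent for $\varepsilon=\frac{\omega-2}{\omega+1}$ was computed
in the proof of Corollary~\ref{cor:main}.
\end{proof}

\begin{thebibliography}{10}

\bibitem{chang}
W.-T. Chang and R.~Tandon, ``On the capacity of secure distributed matrix
multiplication,'' in \emph{IEEE Global Communications Conference (GLOBECOM)},
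2018, pp. 1--6.

\bibitem{notes}
R.~G.~L. D'Oliveira, S.~El~Rouayheb, D.~Heinlein, and D.~Karpuk, ``Notes on
communication and computation in secure distributed matrix multiplication,'' in
\emph{IEEE Conference on Communications and Network Security (CNS)}, 2020,
pp. 1--6, arXiv:2001.05568.

\bibitem{gasp}
R.~G.~L. D'Oliveira, S.~El~Rouayheb, and D.~Karpuk, ``GASP codes for secure
distributed matrix multiplication,'' \emph{IEEE Transactions on Information
Theory}, 2020, arXiv:1812.09962.

\bibitem{tables}
R.~G.~L. D'Oliveira, S.~El~Rouayheb, D.~Heinlein, and D.~Karpuk, ``Degree tables
for secure distributed matrix multiplication,'' arXiv:2106.09816, 2021.

\bibitem{blr}
M.~Blum, M.~Luby, and R.~Rubinfeld, ``Self-testing/correcting with applications
to numerical problems,'' \emph{Journal of Computer and System Sciences}, vol.~47,
no.~3, pp. 549--595, 1993.

\bibitem{function}
R.~G.~L. D'Oliveira, G.~Gaggero, A.~Jaramillo~Gil, H.~H. L\'opez,
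C.~Mart\'inez-Reyes, and D.~Vaghasiya, ``Function tables for secure distributed
matrix multiplication,'' arXiv:2609.08154, 2026.

\bibitem{bivariate}
B.~Has{\i}rc{\i}o\u{g}lu, J.~G\'omez-Vilardeb\'o, and D.~G\"und\"uz, ``Bivariate
polynomial codes for secure distributed matrix multiplication,'' \emph{IEEE
Journal on Selected Areas in Communications}, vol.~40, no.~3, pp. 955--967, 2022.

\bibitem{catdog}
C.~Hofmeister, R.~Bitar, and A.~Wachter-Zeh, ``CAT and DOG: Improved codes for
private distributed matrix multiplication,'' arXiv:2501.12371, 2025.

\bibitem{precomp}
R.~Cartor, R.~G.~L. D'Oliveira, S.~El~Rouayheb, D.~Heinlein, D.~Karpuk,
F.~Slaughter, and A.~Sprintson, ``Secure distributed matrix multiplication with
precomputation,'' arXiv:2405.06121.

\bibitem{varshamov}
R.~R. Varshamov, ``Estimate of the number of signals in error correcting codes,''
\emph{Doklady Akademii Nauk SSSR}, vol. 117, pp. 739--741, 1957.

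\end{thebibliography}

\end{document}
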